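\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\innerp}[2]{\langle #1,#2\rangle}
\newcommand{\longthmtitle}[1]{\mbox{}\textup{\textbf{(#1):}}}
\newcommand{\oprocend}{\unskip\hfill\hbox{$\diamond$}}

\begin{document}

\begin{abstract}
Under the rescaled softmax dynamics and the hardmax dynamics for attention, the number of limit points is bounded in terms of the limiting polytope, however many tokens there are. We ask whether the localmax dynamics of Cimeti\`ere, Chiri and Gharesifard clusters in the same sense. It does not, and the extent of the failure depends on the dimension. In dimension three we construct stable equilibria inside a polytope with seven vertices in which all but an arbitrarily small fraction of the $n$ tokens are distinct. These tokens spread uniformly along circular arcs. In the plane, if the boundary of the polytope stays a few strip widths away from the origin, every equilibrium in a fixed ball has at most $\exp((\log n)^{o(1)})$ clusters, and some stable equilibria have at least $c\log n$. An example shows that the condition on the origin cannot be dropped. The planar bound comes from coding clusters by the itineraries of an interval map and showing that the balance of mass rarely lets this coding branch.
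\end{abstract}

\title{Equilibria of localmax attention and their number of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Self-attention, the central operation of the Transformer~\cite{Vaswani}, can be studied as a particle system in which tokens are particles and layers are time steps~\cite{Lu}. The main phenomenon found in this way is clustering. For the identity value matrix and a symmetric positive definite query-key matrix $A$, Geshkovski, Letrouit, Polyanskiy and Rigollet~\cite{GLPR} studied the rescaled softmax dynamics
\[
\dot x_i=\sum_{j=1}^n\frac{e^{e^{2t}\innerp{Ax_i}{x_j}}}{\sum_{k=1}^n e^{e^{2t}\innerp{Ax_i}{x_k}}}\,(x_j-x_i),\qquad x_i\in\real^d .
\]
They showed that the convex hull of the tokens shrinks to a polytope $K$, and that every token converges to a point of
\[
S=\{x\in K\;|\;\innerp{Ax}{x}=\max_{y\in K}\innerp{Ax}{y}\}.
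\]
The same holds for the hardmax dynamics, where a token moves toward the tokens of highest score only~\cite{AFZ}; see~\cite{AGR} for its description as a Frank--Wolfe scheme. The relative interior of a face of $K$ contains at most one point of $S$. In both models, the number of clusters is therefore at most the number of faces of $K$, whatever the number of tokens.

Cimeti\`ere, Chiri and Gharesifard~\cite{CCG} proposed an intermediate model, the \emph{localmax dynamics}, in which a token averages over a strip of width $\delta$ below the highest score. The hull again shrinks to a polytope, and tokens near a vertex converge to it. When $\delta$ vanishes with time, they find that all limit points lie in $S$. For fixed $\delta$ they give an example with a limit point outside $S$~\cite[Remark~3.1]{CCG}, and they ask where such points can lie and whether they are meaningful steady states. We ask \emph{how many} of them there can be. The answer decides whether localmax is a clustering mechanism at all.

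Related models point in both directions. In the Hegselmann--Krause (HK) dynamics, distinct limiting opinions are at least a confidence radius apart~\cite{BHT}, so a packing argument bounds their number. If agents have different radii~\cite{MB}, or listen to their nearest neighbors~\cite{RF}, an agent can be at rest while listening to opinions other than its own. For softmax attention on the sphere, mean-field critical points are generically atomic in the presence of a perceptron~\cite{ALGR}. Configurations with several persistent clusters have been studied under causal masking~\cite{Yi} and when the dimension grows with the number of tokens~\cite{GYC}. For localmax, we know of no earlier nontrivial upper bound on the number of clusters, and of no example in which it is unbounded while the number of vertices stays bounded.

\subsection*{Statement of contributions}
We consider equilibria for which $\partial K$ lies between the spheres of radii $7\delta$ and $R\delta$ about the origin. In dimension three we give explicit equilibria in which all but a fraction $O(R^{-2})$ of the tokens are distinct and lie in the interior of $K$. The polytope is a hexagonal pyramid, for which $S$ has at most $27$ points. An open set of initial conditions leads to equilibria with the same number of clusters. We then prove that this cannot happen in the plane. There, all nonzero tokens lie on $\partial K$, and the number of clusters is $O(\exp((\log n)^\gamma))$ for every $\gamma>0$. The same bound holds on each edge of $K$ in any dimension. Finally, we show that a fixed square can carry $c\log n$ clusters, and that planar equilibria with $cn$ clusters exist once $\partial K$ may pass near the origin. We do not determine the exact order of growth in the plane.

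The planar bound uses two classical tools: distortion estimates based on the Schwarzian derivative~\cite{MS}, and Cassaigne's method of counting words through their bispecial factors~\cite{Cassaigne}. We prove the versions that we need.

\section{Localmax equilibria and problem statement}

Let $\alpha,\delta>0$. The localmax dynamics is
\begin{equation}\label{eq:dyn}
x_i(t+1)=x_i(t)+\frac{\alpha}{1+\alpha}\frac{1}{|C_i^\delta(t)|}\sum_{j\in C_i^\delta(t)}\bigl(x_j(t)-x_i(t)\bigr),
\end{equation}
where the neighborhoods are computed from the current positions by
\begin{equation}\label{eq:neigh}
C_i^\delta=\{j\in[n]\;|\;\max_{k\in[n]}\innerp{x_i}{x_k}-\innerp{x_i}{x_j}\le\delta\|x_i\|\}.
\end{equation}
As in~\cite{CCG}, we have absorbed $A$ into the inner product. Multiplying all tokens and $\delta$ by one positive factor leaves the neighborhoods unchanged. We say that $x_i$ \emph{sees} $x_j$ if $j\in C_i^\delta$, and we write $\hat x=x/\|x\|$.

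\begin{definition}\longthmtitle{Equilibria and clusters}
A configuration is an \emph{equilibrium} if every token is the mean of the tokens it sees. Its \emph{clusters} are the distinct positions of its tokens, and $K$ denotes their convex hull. An equilibrium is \emph{strict} if equality never occurs in~\eqref{eq:neigh}. It is \emph{$R$-admissible} if
\[
7\delta\le\|x\|\le R\delta\qquad\text{for all }x\in\partial K .
\]
We let $\N_d(n,R)$ be the largest number of clusters in an $R$-admissible equilibrium of $n$ tokens in $\real^d$.
\end{definition}

The number $\N_d(n,R)$ depends on neither $\alpha$ nor $\delta$. The lower bound on $\|x\|$ says that the strip is thin compared with the distance from $\partial K$ to the origin. A condition of this kind also appears in~\cite[Proposition~3.1]{CCG}. Our main result is the following.

\begin{theorem}\longthmtitle{Dimension threshold for clustering}\label{thm:main}
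Let $R\ge160$ and $\gamma>0$. For all sufficiently large $n$:
\begin{enumerate}
\item $\N_d(n,R)\ge(1-1000R^{-2})\,n$ for every $d\ge3$;
\item $c\log n\le\N_2(n,R)\le\exp\bigl((\log n)^\gamma\bigr)$, where $c>0$ is an absolute constant.
\end{enumerate}
Both lower bounds are realized by strict equilibria.
\end{theorem}

We will use the following facts throughout.

\begin{lemma}\label{lem:basic}
At an equilibrium the following properties hold.
\begin{enumerate}
\item Every token sees itself and at least one vertex of $K$.
\item A token on a face of $K$ sees only tokens on that face. In particular, $\innerp{v}{v-z}>\delta\|v\|$ for every vertex $v$ and every token $z\ne v$.
\item Tokens with the same neighborhood coincide. In particular, nonzero tokens with the same direction coincide.
\end{enumerate}
\end{lemma}
\begin{proof}
The inequality in~\eqref{eq:neigh} is affine in $x_j$, so it holds for the mean of the tokens seen. It also holds for a vertex maximizing $\innerp{x_i}{\cdot}$. This gives (1). If a mean of points of $K$ lies on a face, then all these points do. Hence a vertex $v$ sees only its own cluster, and the maximum of $\innerp{v}{\cdot}$ is $\|v\|^2$. This gives (2). Item (3) is immediate.
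\end{proof}

By item (3), there are at most three clusters when $d=1$.

\subsection{Motivations}
The next lemma explains why equilibria are the right objects to count. Its first part adapts an argument of Mirtabatabaei and Bullo~\cite[Theorem~4.4]{MB}.

\begin{lemma}\label{lem:traj}
The following properties hold for every $\alpha>0$.
\begin{enumerate}
\item Every trajectory starting close enough to a strict equilibrium converges geometrically to a nearby strict equilibrium with the same number of clusters.
\item For almost every initial condition, if the trajectory converges, then its limit is a strict equilibrium.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The neighborhoods are constant on a small closed ball around the equilibrium, for the norm $\max_i\|x_i\|$. On this ball~\eqref{eq:dyn} is multiplication by one stochastic matrix, which fixes the center. The ball is therefore invariant. The matrix has a positive diagonal, so its powers converge geometrically. The limit is an equilibrium with the same neighborhoods, and at any equilibrium the clusters correspond bijectively to the distinct neighborhoods.

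(2) Suppose that $x(t)\to x^*$. Choose $T$ such that, from time $T$ on, all tokens are within $\delta/2$ of their limits and every system of neighborhoods that occurs does so infinitely often. For $t\ge T$, each $x_i^*$ is then the mean of the $x_j^*$ with $j\in C_i^\delta(t)$. For a vertex $v$ of the hull of $x^*$, let $G_v=\{i\;|\;x_i^*=v\}$. Every $C_i^\delta(t)$ contains a whole group $G_v$, namely one for which $v$ maximizes $\innerp{x_i(t)}{\cdot}$. If $i\in G_v$, then $C_i^\delta(t)\subset G_v$ because $v$ is extreme, and so $C_i^\delta(t)=G_v$. The mean of $G_v$ is thus constant for $t\ge T$, and it equals $v$. By the maximum principle, the mean value equations determine all of $x^*$ linearly from the vertices.

It follows that $x^*=Px(0)$, where the stochastic matrix $P$ belongs to a fixed countable set. Fix $P$. The condition $x_i^*=0$ defines a null set of initial conditions. If $x_i^*\ne0$, the two sides of~\eqref{eq:neigh} at $x^*$ are homogeneous in $x(0)$ of degrees two and one. They agree at no more than one point of each ray, so again only on a null set.
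\end{proof}

\section{Absence of clustering in dimension three}

An infinite, equally spaced chain of opinions is stationary for the HK dynamics. We bend such a chain into a circle and cut six gaps in it. The vertices of $K$ then supply the mass and the first moment needed to restore the balance.

\begin{theorem}\longthmtitle{Equilibria supported on arcs}\label{thm:arcs}
Let $m\ge1$ and $k\ge20m$ be integers. There is a strict, $32\sqrt{k/m}$-admissible equilibrium of $12k+6+11m$ tokens in $\real^3$ whose hull $K$ is a hexagonal pyramid. The vertices carry $11m$ tokens. The other $12k+6$ tokens are pairwise distinct, lie in the interior of $K$, and are equally spaced along six arcs of a circle.
\end{theorem}
\begin{proof}
By scaling, it is enough to construct the equilibrium for one value of $\delta$.

\textbf{The configuration:} Put $M=4k+3+6m$, and define $\eta\in(0,\pi/2)$, $\Gamma$, $\beta$ and $q$ by
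\[
\tan\eta=\frac{\sqrt3}{2M-1},\qquad \Gamma=\frac\pi3+\eta,\qquad \beta=(2k+1)\eta,\qquad
q=\frac{\sin(\pi/3-\beta)-\sin\beta}{6m\sin\eta}.
\]
The choice of $\eta$ gives $\sin\Gamma=M\sin\eta$. We have $\eta<\sqrt3/(8k+4)<0.011$ and $\beta<\sqrt3/4$. The numerator of $q$ thus lies between $0.156$ and $\sin\Gamma$, and
\[
2\le0.12\,k/m\le q\le M/(6m)\le k/m .
\]
Let $H=12q$ and $\omega=e^{\mathrm i\pi/3}$. For $y\in\mathbb C$ and $z\in\real$, write $[y,z]$ for the point $(\sqrt H\,y,\,H+q-z)$ of $\mathbb C\times\real=\real^3$. These coordinates are affine, so means can be computed in them. For $j\in\mathbb Z/6\mathbb Z$ and integers $|p|\le k$, place
\begin{itemize}
\item $5m$ tokens at $v=[0,0]$;
\item $m$ tokens at $w_j=[6q\omega^j,6q]$;
\item one token at $x_{j,p}=[\omega^je^{2\mathrm ip\eta},q]$.
\end{itemize}
Finally, set
\[
\delta=\frac{H(q-\cos\Gamma)}{\sqrt{H^2+H}},\qquad\text{so that}\qquad 0.73\,q<\delta<q .
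\]
The section $z=q$ of the pyramid with vertices $v,w_0,\dots,w_5$ is a hexagon of inradius $\sqrt3q/2>1$ in the $y$-plane. Hence the $x_{j,p}$ are interior points. The last Euclidean coordinate is at least $7q>7\delta$ on $K$. Moreover, $\|v\|=13q$ and $\|w_j\|^2=432q^3+49q^2$, so all norms are at most $22q^{3/2}\le32\delta\sqrt{k/m}$. This proves admissibility.

\textbf{The vertices are at rest:} For a token $x'=[y',z']\ne v$ we have $\innerp{\hat v}{v-x'}=z'\ge q>\delta$. For a token $x'\neq w_0$ we have $\operatorname{Re}y'\le3q$, and therefore
\[
\innerp{w_0}{w_0-x'}=6qH(6q-\operatorname{Re}y')+7q(z'-6q)\ge216q^3-42q^2>\delta\|w_0\| .
\]
By symmetry, every vertex sees only its own cluster, with strict inequalities.

\textbf{The neighborhoods on the arcs:} By symmetry it suffices to treat $x=x_{0,p}=[y,q]$. We have $\|x\|=\sqrt{H^2+H}$ and
\[
\innerp{x}{v-x'}=H\bigl(z'-\operatorname{Re}(\bar yy')\bigr).
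\]
Let $\psi\in[0,\pi]$ be the angle between $y$ and $y'$. The expression in parentheses is $q-\cos\psi$ when $x'$ is on an arc, and $6q(1-\cos\psi)$ when $x'=w_j$. Both are nonnegative, so $v$ maximizes $\innerp{x}{\cdot}$. Thus $x$ sees $x'$ exactly when this expression is at most $q-\cos\Gamma$, a number between $3q/4$ and $q$.

For $w_0$ we have $\psi<\beta$, so $6q(1-\cos\psi)<9q/16$, and $w_0$ is seen. For the other $w_j$ we have $\psi>\pi/3-\beta>0.61$, so $6q(1-\cos\psi)>q$, and they are not seen. A token on an arc is seen exactly when $\psi\le\Gamma$. On arc $0$ we have $\psi<2\beta<\Gamma$. For $x_{\pm1,p'}$ we have $\psi=\pi/3\pm2(p'-p)\eta$. On the remaining arcs $\psi>2\pi/3-2\beta>\Gamma$. Equality never occurs, and the tokens on the arcs seen by $x$ are
\[
x_{0,p'}\ \text{for all }p',\qquad x_{1,p'}\ \text{for }p'\le p,\qquad x_{-1,p'}\ \text{for }p'\ge p .
\]
There are $4k+3$ of them. Together with those at $v$ and $w_0$, the token $x$ sees $M$ tokens.

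\textbf{The arcs are at rest:} The $z$-coordinates of the tokens seen add up to $(4k+3)q+6mq=Mq$. For the $y$-coordinates we use
\[
\sum_{p'=a}^be^{2\mathrm ip'\eta}=\frac{e^{\mathrm i(2b+1)\eta}-e^{\mathrm i(2a-1)\eta}}{2\mathrm i\sin\eta}.
\]
Since $y=e^{2\mathrm ip\eta}$, the three arcs contribute
\[
\frac{(e^{\mathrm i\beta}-e^{-\mathrm i\beta})+\omega(e^{\mathrm i\eta}y-e^{-\mathrm i\beta})+\bar\omega(e^{\mathrm i\beta}-e^{-\mathrm i\eta}y)}{2\mathrm i\sin\eta}
=\frac{\sin\Gamma}{\sin\eta}\,y-6mq=My-6mq .
\]
The tokens at $v$ and $w_0$ contribute $6mq$. The mean is therefore $[y,q]=x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $\xi=(32/R)^2/12$. Choose an integer $m\in[\xi n,\xi n+12]$ for which $k=(n-6-11m)/12$ is an integer. Then $k/m\le(R/32)^2$, and $k/m\to(R/32)^2-11/12>20$ as $n\to\infty$. For large $n$, Theorem~\ref{thm:arcs} applies and $11m\le1000n/R^2$. The admissibility bounds hold on all of $K$, so they persist when $\real^3$ is embedded in $\real^d$.
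\end{proof}

\begin{remark}\longthmtitle{The failure of clustering is macroscopic}
In the last proof, $\beta$ and $q$ have positive limits as $n\to\infty$. The empirical measures of the tokens thus converge to seven atoms of total mass at most $1000R^{-2}$, plus a uniform measure on six arcs of positive length. If instead we take $m=1$ and let $R$ grow like $\sqrt n$, only the five tokens at the apex share a position. \oprocend
\end{remark}

\section{Macro-level properties of planar equilibria}

From now on we take $\delta=1$. We first show that interior clusters such as those of Theorem~\ref{thm:arcs} do not occur in the plane.

\begin{theorem}\longthmtitle{Planar clusters lie on the boundary}\label{thm:boundary}
At an equilibrium in $\real^2$ with $\dist(0,\partial K)\ge7$, every nonzero token lies on $\partial K$.
\end{theorem}

Fix such an equilibrium. The ray through a nonzero token $x$ leaves $K$ at a point of norm at least $7$. Hence
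\begin{equation}\label{eq:six}
\innerp{\hat x}{z}\ge6\quad\text{for every token $z$ seen by $x$,}
\end{equation}
and in particular $\|x\|\ge6$. The key fact is that no token sees across the ray through a vertex.

\begin{lemma}\label{lem:nocross}
Let $v$ be a vertex and let $x\ne v$ be a token with $\innerp{x}{v}>0$. Then $x\notin\real v$, and every token $z\ne v$ seen by $x$ lies strictly on the same side of the line $\real v$ as $x$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:basic}(3). Choose coordinates with $v=(\|v\|,0)$. By Lemma~\ref{lem:basic}(2), every token $z=(z_1,z_2)\ne v$ satisfies $\|v\|-z_1>1$. Let $\chi(z)\in[0,\pi/2)$ be the angle between $v-z$ and $v$. For $z\neq0$, let $\varphi(z)$ be the angle between $z$ and $v$. If a nonzero token $x$ sees $z\neq v$, then
\begin{equation}\label{eq:angles}
\|v-z\|\cos\bigl(\varphi(x)\pm\chi(z)\bigr)=\innerp{\hat x}{v-z}\le1 .
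\end{equation}
The sign is $+$ when $x$ and $z$ are on the same side of the axis, and $-$ otherwise.

Call a token $z\ne v$ \emph{steep} if $\chi(z)<\pi/4$ and $\|v-z\|\le2$. A steep token has $z_1>0$ and $\sin\varphi(z)\le\sqrt2/6$, so $\varphi(z)<\pi/12$. Conversely, a nonzero token $z\neq v$ with $\chi(z)<\pi/4$ and $\varphi(z)<\pi/12$ is steep, by~\eqref{eq:angles} with $x=z$.

\textbf{A violation produces a steep token:} Let $\varphi=\varphi(x)\in(0,\pi/2)$, with $x$ above the axis. Suppose that $x$ sees $z\ne v$ with $z_2\le0$. Then
\[
\|v-z\|\cos(\varphi-\chi(z))\le1<\|v-z\|\cos\chi(z),
\]
which forces $\chi(z)<\varphi/2<\pi/4$. We also have
\[
1\ge(\|v\|-z_1)\cos\varphi+|z_2|\sin\varphi>\cos\varphi+|z_2|\sin\varphi,
\]
so $|z_2|<\tan(\varphi/2)<1$. By~\eqref{eq:six}, $z_1\ge6$. Hence $\varphi(z)<\pi/12$. We conclude that $z$ is steep and that $\chi(z)<\varphi(x)/2$.

\textbf{There are no steep tokens:} Suppose otherwise. Among the steep tokens with the smallest $\chi$, let $x$ be one farthest from $v$. From $\|x\|\sin\varphi(x)=\|v-x\|\sin\chi(x)$ we get $\varphi(x)\le\chi(x)$. By the previous step and minimality, every $z\ne v$ seen by $x$ is on the same side of the axis as $x$. If such a $z$ has $\chi(z)\le\chi(x)$, then it is steep by~\eqref{eq:angles}, and so it lies on the segment $[v,x]$. All other tokens seen by $x$ lie strictly on one side of the line through $v$ and $x$. Since the mean of the tokens seen is $x$, they must all equal $x$. But $x$ sees itself and $\innerp{\hat x}{v-x}>0$, so $x$ sees $v$. This is a contradiction.
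\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
We may assume that $K$ has nonempty interior. Let $x$ be a nonzero token that is not a vertex. By Lemma~\ref{lem:basic}(3), the ray through $x$ leaves $K$ in the relative interior of an edge $[v,w]$. Its outer normal $\mathbf n$ satisfies $\innerp{\mathbf n}{v}>0$. Let $\Omega$ be the open cone spanned by $v$ and $w$. By Lemma~\ref{lem:basic}(2), each vertex is the last point of $K$ on its ray, so $\Omega$ contains no vertex.

Suppose that a token $y\in\Omega$ sees a token $z\notin\Omega$. By~\eqref{eq:six}, $\innerp{y}{\cdot}$ is positive on the segment $[y,z]$. This segment meets $\partial\Omega$, say at a positive multiple of $v$. Then $\innerp{y}{v}>0$, and Lemma~\ref{lem:nocross} gives $z=v$. Thus tokens in $\Omega$ see only tokens in $\Omega\cup\{v,w\}$.

Now let $y$ minimize $\innerp{\mathbf n}{\cdot}$ among the tokens in $\Omega$. Since $y$ is the mean of the tokens it sees, they all have the same value of $\innerp{\mathbf n}{\cdot}$ as $y$. One of them is a vertex, and hence is $v$ or $w$. All tokens in $\Omega$, including $x$, therefore lie on $[v,w]$.
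\end{proof}

\section{Micro-level properties: the clusters on an edge}

The result of this section holds in every dimension.

\begin{theorem}\longthmtitle{Edges carry few clusters}\label{thm:edge}
For every $R\ge1$ and $\gamma>0$ there is a constant $C_{R,\gamma}$ with the following property. At an equilibrium of $n$ tokens of norm at most $R$, an edge of $K$ at distance at least $1$ from the origin contains at most $C_{R,\gamma}\exp((\log n)^\gamma)$ clusters.
\end{theorem}

Two nearby clusters can differ only if a third cluster lies between the borders of their strips. An accumulation of clusters at one place therefore requires another at the corresponding border, and so on. This leads to a coding by binary words. The number of words can grow only where the borders of strips from both ends of the edge accumulate together, and we show that such places are rare.

Throughout the section, $c$ and $C$ are positive constants that depend only on $R$ and may change from line to line.

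\subsection{Reduction to an interval map}
By Lemma~\ref{lem:basic}(2), we may discard all tokens off the edge. Write the edge as $\{x_0+se\;|\;-a\le s\le b\}$, where $e$ is a unit vector orthogonal to $x_0$, and identify each token with its coordinate $s$. Lemma~\ref{lem:basic}(2) gives $a,b>0$. Hence $\ell:=\|x_0\|\in[1,R]$ and $a,b\le R$. Define
\begin{equation}\label{eq:theta}
\theta(s)=b-\frac{\sqrt{\ell^2+s^2}}{s}\quad(s>0),\qquad
\theta(s)=-a-\frac{\sqrt{\ell^2+s^2}}{s}\quad(s<0).
\end{equation}
A token $s>0$ sees the tokens $y\ge\theta(s)$, and a token $s<0$ sees the tokens $y\le\theta(s)$. The map $\theta$ is increasing on each of the half-lines $H_+=(0,\infty)$ and $H_-=(-\infty,0)$. Its inverse branches are
\[
F_+(y)=\frac{\ell}{\sqrt{(b-y)^2-1}}\quad(y<b-1),\qquad
F_-(y)=\frac{-\ell}{\sqrt{(a+y)^2-1}}\quad(y>1-a).
\]
The clusters other than $-a$ and $b$ are not seen by these two vertices, so they lie in $J=[\theta(-a),\theta(b)]$. We may assume that there is such a cluster. For $y\in J$,
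\begin{equation}\label{eq:J}
\min(b-y,\,a+y)\ge\sqrt{1+R^{-2}} .
\end{equation}
Thus each derivative of $F_\pm$ is bounded on $J$ in terms of $R$ and its order. With $\sigma=1/(2R)$, we also have $\sigma\le F_+\le b$ and $-a\le F_-\le-\sigma$ on $J$.

A token with $|s|<\sigma$ sees the whole edge, so it lies at the mean $\bar x$ of all tokens. Put $D_\pm=\{s\in J\;|\;\pm s\ge\sigma\}$. The complement of $D_+\cup D_-$ in $\real$ is a union of three intervals, each containing at most one cluster. For a word $w=w_1\cdots w_k$ in the letters $+$ and $-$, of length $|w|=k$, let
\[
I_w=\{s\;|\;\theta^{j-1}(s)\in D_{w_j}\text{ for }1\le j\le k\},\qquad I_\emptyset=\real .
\]
For $k\geq1$ this is a compact, possibly empty, interval on which $\theta^k$ is continuous and increasing. We write $\nu(I)$ for the number of clusters in an interval $I$.

\begin{lemma}\label{lem:witness}
The following properties hold.
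\begin{enumerate}
\item $\nu(I)\le\nu(\theta(I))+1$ for every interval $I$ contained in $D_+$ or in $D_-$.
\item Two distinct clusters in $D_+$, or in $D_-$, are at distance at least $n^{-2}$.
\item If $w$ consists of $k$ equal letters and $\nu(I_w)\ge1$, then $4^k\le2Rn^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry we treat $D_+$. Clusters $s<s'$ in $D_+$ have different neighborhoods, so $[\theta(s),\theta(s'))$ contains a cluster. This proves (1).

The cluster $s'$ is the mean of at most $n$ tokens in $[\theta(s'),b]$, one of which is $b$. Hence $s'-\theta(s')\ge(b-\theta(s'))/n\ge1/n$. Summing over tokens $y$, we get
\[
n(s'-s)\ge\sum_{y\ge\theta(s)}(s'-y)=\sum_{\theta(s)\le y<\theta(s')}(s'-y)\ge\frac1n,
\]
which is (2).

For (3), let $s_0\in I_w$ be a cluster, and let $s_{j+1}$ be the smallest cluster seen by $s_j$. By induction, for $j<k$ we have $\theta^j(s_0)\le s_j\le s_0$, and so $s_j\in D_+$. Let $M_j$ be the number of tokens in $[s_j,b]$, and let $\Psi_j=\sum_{y\ge s_j}(y-s_j)$. Since $s_j$ is the mean of the tokens in $[s_{j+1},b]$,
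\[
\Psi_{j+1}=M_{j+1}(s_j-s_{j+1}),\qquad \Psi_j\le(M_{j+1}-M_j)(s_j-s_{j+1}).
\]
As $4M_j(M_{j+1}-M_j)\le M_{j+1}^2$, it follows that $M_{j+1}\Psi_{j+1}\ge4M_j\Psi_j$. Finally, $M_0\Psi_0\ge b-s_0\ge1$ and $M_k\Psi_k\le2Rn^2$.
\end{proof}

\subsection{Contraction of the inverse branches}
A \emph{run} of a word is a maximal block of equal letters. The map $\theta$ need not expand at every step, but it does expand over each complete run.

Suppose that $\rho$ consists of $k$ letters $+$ and that $s\in I_\rho$. Then $F_+^k$ is defined at the positive point $\theta^{k-1}(s)$, where it equals $F_+(s)\le b$. By monotonicity, $F_\rho:=F_+^k$ is defined on all of $H_-$, with values in $(0,R]$. It maps $H_-^*$ into $H_+^*$, where
\[
H^*_\pm=\{y\in H_\pm\;|\;\sigma\le|y|\le R\}.
\]
Runs of the letter $-$ are symmetric.

Now let $z$ be a nonempty word with $I_z\ne\emptyset$, and let $\rho_1,\dots,\rho_r$ be its runs. Each $I_{\rho_j}$ is nonempty. Thus $F_z=F_{\rho_1}\circ\dots\circ F_{\rho_r}$ is defined on the half-line $H$ whose sign is opposite to the last letter of $z$. Set
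\[
\lambda(z)=\sup_{y\in H^*}\Bigl|\frac{yF_z'(y)}{F_z(y)}\Bigr|,\qquad\lambda(\emptyset)=1 .
\]
By the chain rule, $\lambda(zz')\le\lambda(z)\lambda(z')$ whenever the word $zz'$ is cut between two runs.

\begin{lemma}\label{lem:contract}
With this notation, $\lambda(z)\le(1-\sigma/R)^r$. Moreover, $c\lambda(z)\le F_z'(y)\le C\lambda(z)$ for all $y\in H$ with $\sigma/2\le|y|\le2R$.
\end{lemma}
\begin{proof}
Recall the Schwarzian derivative $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$. It vanishes for M\"obius maps and satisfies $\mathcal S(f\circ h)=(\mathcal Sf\circ h)(h')^2+\mathcal Sh$. On $t>0$, the function $f(t)=\sqrt{1+t^2}$ has $f'>0>f'''$, so $\mathcal Sf<0$. Each branch of $\theta$ is a composition of $f$ with M\"obius maps. Hence $\mathcal SF_\pm>0$ and $\mathcal SF_z>0$.

Let $\Phi(t)=|F_z(y)|$, where $y\in H$ and $|y|=t$. This is a decreasing map from $(0,\infty)$ to $(0,R]$ when $r=1$, and a monotone one in general. The function $g=|\Phi'|^{-1/2}$ satisfies $g''=-\frac12g\,\mathcal S\Phi<0$. A positive concave function on $(0,\infty)$ is nondecreasing, and $g(t)/t$ is nonincreasing. So $|\Phi'|$ varies by a factor of at most $(4R/\sigma)^2$ on $[\sigma/2,2R]$. Since $\Phi$ maps $[\sigma,R]$ into itself, the second claim follows.

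For the first claim we may assume $r=1$. Let $t_0\in[\sigma,R]$. The tangent line $p_0+p_1t$ to $g$ at $t_0$ lies above $g$, and $p_0,p_1>0$. Integrating $|\Phi'|\ge(p_0+p_1t)^{-2}$ over $(0,t_0)$ and over $(t_0,\infty)$ gives
\[
R-\Phi(t_0)\ge\frac{t_0}{p_0\,g(t_0)},\qquad\Phi(t_0)\ge\frac1{p_1\,g(t_0)} .
\]
Therefore
\[
\frac1{R-\Phi(t_0)}+\frac1{\Phi(t_0)}\le\frac{g(t_0)^2}{t_0}=\frac1{t_0|\Phi'(t_0)|},
\]
and so $t_0|\Phi'(t_0)|/\Phi(t_0)\le1-\Phi(t_0)/R\le1-\sigma/R$.
\end{proof}

For a nonempty word $w$ with $I_w\neq\emptyset$, let $w^\circ$ be $w$ without its last run, and put $\tau(w)=\lambda(w^\circ)$. If $w^\circ$ is nonempty, then $I_w\subset F_{w^\circ}(H^*)$. In all cases, the length of $I_w$ satisfies
\begin{equation}\label{eq:size}
|I_w|\le C\tau(w).
\end{equation}

\subsection{Counting words}
Call a word $w$ \emph{heavy} if $\nu(I_w)\ge|w|+2$. The empty word is heavy. Deleting the last letter preserves heaviness, and by Lemma~\ref{lem:witness}(1) so does deleting the first. Thus every factor (contiguous subword) of a heavy word is heavy.

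By Lemma~\ref{lem:witness}(2) and~\eqref{eq:size}, a nonempty heavy word has $\tau(w)\ge cn^{-2}$. It has at most $C\log n$ runs by Lemma~\ref{lem:contract}, each of length at most $C\log n$ by Lemma~\ref{lem:witness}(3). All heavy words therefore have length at most
\[
L:=C(\log n)^2,
\]
where we take the constant large enough that $L\ge2$. For $g>0$, let $Q(g)$ be one plus the number of nonempty heavy words with $\tau(w)\ge g$. The function $Q$ is nonincreasing.

\begin{lemma}\label{lem:count}
The following bounds hold.
\begin{enumerate}
\item The edge contains at most $L^CQ(cn^{-2})$ clusters.
\item Let $T$ be an interval of length at most $h>0$. At most $L^CQ(cg/h)$ nonempty heavy words satisfy $\tau(w)\ge g$ and $I_w\cap T\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Assign to each cluster $s$ the longest heavy word $w$ with $s\in I_w$. If $s$ lies in $I_{w+}$ or $I_{w-}$, the corresponding word is not heavy, which allows at most $|w|+2$ clusters in each case. Otherwise $\theta^{|w|}(s)$ lies in one of the three intervals complementary to $D_+\cup D_-$. By Lemma~\ref{lem:witness}(1), applied $|w|$ times, each of these allows at most $|w|+1$ clusters. So at most $5L+7$ clusters are assigned to any one word.

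(2) Let $\Lambda$ be a large constant depending on $R$. Let $z$ be the longest prefix of $w^\circ$ that consists of complete runs and has $\lambda(z)\ge\Lambda h$. Take $z$ empty if there is none.

Suppose that $z$ is nonempty. Then $I_w\subset F_z(H^*)$. By Lemma~\ref{lem:contract}, $F_z(H)$ contains every point within distance $c\lambda(z)$ of $F_z(H^*)$. For large $\Lambda$ it therefore contains $T$. Fix $t\in T$, independently of $w$. The signs of $t,\theta(t),\dots,\theta^{|z|-1}(t)$ spell $z$. Hence there are at most $L+1$ possibilities for $z$.

Write $w=z\rho w'$, where $\rho$ is the next run. There are at most $2L$ possibilities for $\rho$. The word $w'$ is heavy. If it is nonempty, then $\lambda(z\rho)<\Lambda h$ by maximality, so $g\le\tau(w)\le\Lambda h\,\tau(w')$. This leaves at most $Q(g/(\Lambda h))$ possibilities for $w'$.
\end{proof}

Following~\cite{Cassaigne}, call a nonempty word $z$ \emph{strongly bispecial} if all four words ${\pm}z{\pm}$ are heavy.

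\begin{lemma}\label{lem:bispecial}
Let $B(g)$ be the number of strongly bispecial words with $\tau(z)\ge g$. Then $Q(g)\le L^C(1+B(g))$.
\end{lemma}
\begin{proof}
A rooted binary tree of depth at most $L$, in which $k$ vertices have two children, has $k+1$ leaves. It thus has at most $(L+1)(k+1)$ vertices.

Let $\mathcal L$ consist of the empty word and all factors of heavy words with $\tau\ge g$. It is a tree under adding letters on the left. The vertices with two children form the set $\mathcal L'=\{z\;|\;{+}z,{-}z\in\mathcal L\}$. This set is closed under prefixes, so it is empty or a tree under adding letters on the right. A vertex $z$ of $\mathcal L'$ has two children exactly when all four words ${\pm}z{\pm}$ are in $\mathcal L$.

Let such a $z$ be nonempty. Extend it on the left and on the right by the letters opposite to its first and last letters. The result is a factor of a heavy word $w$ with $\tau(w)\ge g$, so $z$ is a block of complete runs of $w^\circ$. Since $\lambda$ is submultiplicative and at most $1$, we get $\tau(z)\ge\tau(w)\ge g$. Hence $|\mathcal L'|\le(L+1)(B(g)+2)$, and $Q(g)\le|\mathcal L|\le(L+1)(|\mathcal L'|+1)$.
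\end{proof}

\subsection{The balance of mass}
It remains to locate the strongly bispecial words. On the interval $(1-a,b-1)$, define
\[
\bar M=\frac{\bar x-F_-}{F_+-F_-},\qquad\bar P=\bar MF_+,\qquad\kappa(y)=\bar P'(y)-y\bar M'(y).
\]

\begin{lemma}\label{lem:balance}
For each strongly bispecial word $z$ one can choose $y_z\in I_z$ so that the following holds. If $\tau(z),\tau(z')\le2g$ and $\Delta:=y_{z'}-y_z\ge0$, then
\[
|\kappa(y_z)|\,\Delta\le C(g+\Delta^2).
\]
\end{lemma}
\begin{proof}
For $y\in J$, let $m_+(y)$ and $m_-(y)$ be the means of the tokens in $[y,b]$ and in $[-a,y]$. Both functions are nondecreasing. If $u$ is nonempty and ${+}u$ is heavy, then $I_{+u}$ contains a cluster $s$. The point $y=\theta(s)\in I_u$ then satisfies $m_+(y)=s=F_+(y)$. The same holds for the other sign.

Consequently, each of the disjoint compact intervals $I_{z-},I_{z+}\subset I_z$ contains a solution of $m_+=F_+$ and a solution of $m_-=F_-$. Choose a point $y_z$ between these intervals that is not a cluster. Monotonicity and~\eqref{eq:size} give
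\[
|m_\pm(y_z)-F_\pm(y_z)|\le C\tau(z).
\]
Let $M(y)$ and $P(y)$ be the number and the sum of the tokens in $[y,b]$, each divided by the number of tokens on the edge. If $y$ is not a cluster, then
\[
Mm_++(1-M)m_-=\bar x,\qquad P=Mm_+ .
\]
Since $F_+-F_-\ge2\sigma$, it follows that $|M-\bar M|+|P-\bar P|\le Cg$ at both $y=y_z$ and $y'=y_{z'}$. The tokens in $[y,y')$ are within $\Delta$ of $y$, so
\[
0\le P(y)-P(y')-y\bigl(M(y)-M(y')\bigr)\le\Delta\bigl(M(y)-M(y')\bigr)\le C\Delta(g+\Delta).
\]
By Taylor's formula, the second term in this chain equals $-\kappa(y)\Delta+O(g+\Delta^2)$. As $\Delta\le2R$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:kappa}
There is an integer $p\ge1$, depending only on $R$, such that for $0<\eps\le1$ the set $\{y\in J\;|\;|\kappa(y)|\le\eps\}$ is covered by $C$ intervals of length $C\eps^{1/p}$.
\end{lemma}
\begin{proof}
Differentiating $\bar MF_++(1-\bar M)F_-=\bar x$, we obtain
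\[
\frac{(F_+-F_-)^2}{F_+'F_-'}\,\kappa=\frac{(\bar x-F_-)(y-F_-)}{F_-'}-\frac{(F_+-\bar x)(F_+-y)}{F_+'} .
\]
The first term on the right is analytic at $y=b-1$. Since $F_+'=(b-y)F_+^3/\ell^2$, the second is asymptotic to $\ell\sqrt{2(b-1-y)}$ as $y\uparrow b-1$. So the analytic function $\kappa$ is not identically zero, whatever the values of $a,b,\ell,\bar x$ with $a+b>2$ and $\ell>0$.

The tuples $(a,b,\ell,\bar x,y)$ with $0\le a,b\le R$, $1\le\ell\le R$, $|\bar x|\le R$ and~\eqref{eq:J} form a compact set. At each of them some derivative of $\kappa$ in $y$ is nonzero. By compactness, there is $p$ such that $\max_{0\le j\le p}|\kappa^{(j)}(y)|\ge c$ on this set. The derivatives up to order $p+1$ are uniformly bounded. Thus $J$ splits into at most $C$ intervals, on each of which $|\kappa^{(j)}|\ge c/2$ for a single $j\le p$.

Consider one such interval. If $j=0$, the sublevel set in it is empty unless $\eps\ge c/2$, in which case the claim is trivial. If $j\ge1$, Rolle's theorem shows that the sublevel set has at most $2j+1$ components. On a component of length $h$, the $j$-th finite difference of $\kappa$ with step $h/j$ gives $(c/2)(h/j)^j\le2^j\eps$. Hence $h\le C\eps^{1/p}$.
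\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Fix $\xi\in(0,1/4)$ with $2(2\xi)^\gamma<1$. Let $0<g\le1$ and $\eps=g^\xi$. We count the strongly bispecial words with $g\le\tau(z)<2g$.

\textbf{Words with $|\kappa(y_z)|\le\eps$:} By Lemmas~\ref{lem:kappa} and~\ref{lem:count}(2), there are at most $L^CQ(cg^{1-\xi/p})$ of them.

\textbf{Words with $|\kappa(y_z)|>\eps$:} Divide $\real$ into windows of length $c_0\eps$. If two of the points $y_z$ lie in one window at distance $\Delta$, Lemma~\ref{lem:balance} gives $\eps\Delta\le Cg+Cc_0\eps\Delta$. For a small constant $c_0$, this means $\Delta\le Cg/\eps$. By Lemma~\ref{lem:count}(2), each window accounts for at most $L^CQ(c\eps)$ words.

To count the windows that occur, let $u$ be the shortest nonempty prefix of $z$ with $\tau(u)<2\eps$. It exists because $g\le\eps$. Deleting its last letter gives a word counted by $Q(2\eps)$, so there are at most $2Q(2\eps)$ such prefixes. The interval $I_u$ contains $y_z$, and by~\eqref{eq:size} it meets at most $C$ windows. This case thus contributes at most $L^CQ(cg^\xi)^2$ words.

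\textbf{The recursion:} Only $C\log n$ dyadic ranges of $\tau$ contain heavy words. We sum over the ranges above $g$ and use Lemma~\ref{lem:bispecial} and the monotonicity of $Q$. This gives
\[
Q(g)\le L^C\bigl(Q(cg^{1-\xi/p})+Q(cg^\xi)^2\bigr),\qquad0<g\le1 .
\]
Let $U(t)=\log Q(e^{-t})/\log L$, a nondecreasing function. There is $t_0\ge1/(2\xi)$, depending only on $R$ and $\gamma$, such that
\[
U(t)\le C+\max\Bigl\{U\bigl((1-\tfrac{\xi}{2p})t\bigr),\;2U(2\xi t)\Bigr\}\qquad\text{for }t\ge t_0 .
\]
A word with $\tau\ge e^{-t_0}$ has at most $1+Ct_0$ runs, so $U(t_0)\le C(1+t_0)$. Put
\[
\vartheta=\max\bigl\{(1-\tfrac\xi{2p})^\gamma,\;2(2\xi)^\gamma\bigr\}<1 .
\]
Choose $C'\ge U(t_0)$, depending only on $R$ and $\gamma$, with $C+\vartheta C'\le C'$. By induction over scales, $U(t)\le C't^\gamma$ for all $t\ge1$.

By Lemma~\ref{lem:count}(1), the logarithm of the number of clusters is therefore $O((\log n)^\gamma\log L)$, with a constant depending only on $R$ and $\gamma$. Since $\log L=O(\log\log n)$ and $\gamma>0$ was arbitrary, the theorem follows.
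\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(2)]
For distinct vertices $v$ and $w$, Lemma~\ref{lem:basic}(2) gives
\[
2<\innerp{\hat v}{v-w}+\innerp{\hat w}{w-v}=\tfrac12(\|v\|+\|w\|)\|\hat v-\hat w\|^2\le R\|\hat v-\hat w\|^2 .
\]
So $K$ has $O(\sqrt R)$ edges. By Theorem~\ref{thm:boundary}, they contain all clusters but at most one. We conclude by applying Theorem~\ref{thm:edge} with exponent $\gamma/2$.
\end{proof}

\section{Planar equilibria with many clusters}

The first part of the next result completes the proof of Theorem~\ref{thm:main}. The second shows that the planar upper bound fails without a condition on $\dist(0,\partial K)$.

\begin{theorem}\longthmtitle{Lower bounds in the plane}\label{thm:lower}
Let $\delta=1$. There is $c>0$ such that:
\begin{enumerate}
\item for all large $n$, there is a strict equilibrium of $n$ tokens with $K=[-8,8]^2$ and at least $c\log n$ clusters;
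\item for all large odd $n$, there is a strict equilibrium of $n$ tokens with at least $cn$ clusters, whose hull is a triangle in $B(0,2)\subset\real^2$.
\end{enumerate}
\end{theorem}

In both examples, the clusters other than the vertices lie on a line, at coordinates $\pm s_1,\dots,\pm s_k$. We prescribe their positions approximately and solve for their multiplicities.

\begin{lemma}\label{lem:realize}
Let $0<t_1<\dots<t_k\le1.1\,t_1$ and $b>0$. Let $N$ and $m_0\le N/2$ be even positive integers with $m_0b=Nt_1$, and suppose that $t_{j+1}-t_j\ge7t_1/N$ for all $j<k$. Then there are positive integers $m_1,\dots,m_k$ with $m_0+2\sum_{j\ge1}m_j=N$, and numbers $s_1<\dots<s_k$ with $|s_j-t_j|\le3t_1/N$, with the following property. If $m_0$ tokens are placed at $b$ and $m_j$ at each of $\pm s_j$, then $s_j$ is the mean of the tokens at
\[
b,\quad s_1,\dots,s_k,\quad -s_1,\dots,-s_{k+1-j}.
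\]
\end{lemma}
\begin{proof}
Define $T_1=0$ and
\[
T_{j+1}-T_j=(N-T_j)\frac{t_{j+1}-t_j}{t_{j+1}+t_{k+1-j}} .
\]
Then $T_k\le N/20$ and $T_{j+1}-T_j>1$. By induction on $j$,
\begin{equation}\label{eq:linear}
(N-T_j)\,t_j-\sum_{i<j}(T_{i+1}-T_i)\,t_{k+1-i}=m_0b .
\end{equation}
Set $m_{k+1-i}=\lfloor T_{i+1}\rfloor-\lfloor T_i\rfloor$ for $i<k$, and $m_1=(N-m_0)/2-\lfloor T_k\rfloor$. These are positive integers.

The required mean value equations are~\eqref{eq:linear}, with $\lfloor T_j\rfloor$ in place of $T_j$ and $s_j$ in place of $t_j$. This linear system is diagonally dominant with margin at least $N-2T_k\ge0.9N$. Summation by parts shows that $(t_j)$ solves it up to an error of at most $2t_k+(t_k-t_1)\le2.3\,t_1$ in each equation. Its solution thus satisfies $|s_j-t_j|\le3t_1/N$, and in particular is increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both configurations are symmetric in the first coordinate, apart from the multiplicities of vertices that no other token sees. We therefore check only the tokens with $s>0$ and the vertices.

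(1) We use the top edge of the square, where $a=b=\ell=8$. By~\eqref{eq:theta}, a token $s>0$ sees $-s'$ exactly when $s'\le f(s):=\sqrt{64+s^2}/s-8$. The map $f$ has a fixed point $s^*\in(0,1)$, and $f'<0$. Fix a small $\eps>0$ with $s^*-\eps$ rational, and let $y_j=s^*+(-\eps)^j$ for $1\le j\le k$. The points $f(y_j)$ and $y_j$ are on opposite sides of $s^*$, and
\[
2\eps^{j+1}\le|f(y_j)-s^*|\le\eps^{j-1}/2 .
\]
List the points $y_1<y_3<\dots<y_4<y_2$ as $t_1<\dots<t_k$. The points below $f(y_{2i})$ are $y_1,y_3,\dots,y_{2i-1}$. The points above $f(y_{2i-1})$ are $y_2,y_4,\dots,y_{2i-2}$. Hence
\[
t_i<f(t_j)\iff i+j\le k+1,\qquad\text{and}\qquad|t_i-f(t_j)|\ge\eps^{k+1}\ \text{ for all }i,j .
\]
For large $n$, choose an even $N\in[n/4,n/2]$ such that $m_0=Nt_1/8$ is an even integer. Let $k=\lfloor c\log n\rfloor$, with $c$ so small that $N\eps^{k+1}\to\infty$. Lemma~\ref{lem:realize} applies, and the same strict comparisons hold between $s_i$ and $f(s_j)$.

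Place $m_j$ tokens at each of $(\pm s_j,8)$ and $m_0$ at each top corner. Divide the remaining tokens between the two bottom corners. Each corner sees only its own cluster. The token $(s_j,8)$ sees neither the bottom corners nor $(-8,8)$. It thus sees exactly the tokens listed in Lemma~\ref{lem:realize}, and all inequalities are strict.

(2) Let $N=n-1$ and $k=\lfloor cN\rfloor$, with $c$ small. Apply Lemma~\ref{lem:realize} with $m_0=2$, $b=1/2$ and $t_j=N^{-1}e^{(j-1)/(20k)}$. Define $\zeta$ and $\ell\in(0,N^{-2})$ by
\[
\ell(3/2+\ell)=\zeta:=N^{-2}e^{(k-1/2)/(20k)} .
\]
Place $m_j$ tokens at each of $(\pm s_j,\ell)$, and one token at each of $v_\pm=(\pm1,-3/2)$ and $u=(0,3/2+2\ell)$. There are $n$ tokens in all. As $N\to\infty$, the points $(\pm s_j,\ell)$ tend to the origin. Since $\|u\|>1$, $\|v_\pm\|>1$, $\innerp{u}{v_\pm}<0$ and $\innerp{\hat v_+}{v_+-v_-}=4/\sqrt{13}>1$, each vertex sees only itself for large $N$, with strict inequalities.

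For $x=(s_j,\ell)$, the maximum of $\innerp{x}{\cdot}$ is attained at $v_+$. So $x$ sees $z$ exactly when
\[
\innerp{x}{z}\ge-\tfrac32\ell-e_j,\qquad\text{where}\quad0\le e_j:=\sqrt{s_j^2+\ell^2}-s_j\le N^{-3}.
\]
Thus $x$ sees $v_+$, $u$ and every $(s_i,\ell)$, and it does not see $v_-$. It sees $(-s_i,\ell)$ exactly when $s_is_j\le\zeta+e_j$. Now
\[
\frac{s_is_j}{\zeta+e_j}=\exp\Bigl(\frac{i+j-k-3/2}{20k}+O(N^{-1})\Bigr),
\]
with an absolute implied constant. For small $c$, this ratio is less than $1$ if $i+j\le k+1$, and greater than $1$ otherwise. The mean of $v_+$ and $u$ is $(1/2,\ell)$, so these two tokens act as $m_0=2$ tokens at $b$. By Lemma~\ref{lem:realize}, the configuration is a strict equilibrium. It has $2k+3$ clusters.
\end{proof}

\section{Future directions}

We close with three questions that our arguments leave open.

1) The growth of $\N_2(n,R)$ lies between $\log n$ and $\exp((\log n)^{o(1)})$. Lemma~\ref{lem:balance} loses its force near the zeros of $\kappa$, and we do not know whether equilibria can exploit these zeros to exceed every power of $\log n$.

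2) The limiting measures obtained from Theorem~\ref{thm:arcs} have one-dimensional support. Since each ray from the origin carries at most one nonzero cluster, it is natural to ask whether the tokens can fill a piece of hypersurface.

3) The open sets of initial conditions given by Lemma~\ref{lem:traj} shrink as $n$ grows. Our results concern the largest possible number of clusters. They do not give the number produced by independent random tokens, and they say nothing about trajectories that fail to converge.

\end{document}
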